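# Policy Iteration over Terminal Costs: Global Convergence and Its Limits for the LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terminal cost of a receding-horizon controller can be refined by planning $N$ steps ahead and evaluating the resulting gain over $M$ steps, with the current terminal cost as a bootstrap. For the linear quadratic regulator (LQR), this iteration is known to approach a neighborhood of the Riccati solution when it preserves an order interval, and to converge under further conditions. We determine, for each $N\ge2$, when such conditions can be dropped. The iteration converges for all stabilizable, observable problems and all positive semidefinite initial matrices if and only if $M=1$. For all $N,M\ge2$, we construct a controllable plant on which it cycles and a stabilizable plant on which it diverges exponentially. Two remedies give global geometric convergence for every $M$. One is a matrix test that falls back to one-step evaluation finitely often. The other is an explicit, plant-dependent lower bound on $N$, which also makes every intermediate gain stabilizing.

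**Index Terms.** Linear quadratic regulator, policy iteration, receding-horizon control, Riccati map.

## I. Introduction

Policy iteration (PI) improves a controller by estimating its cost and optimizing against that estimate. In receding-horizon control (RHC), the estimate can be stored in the terminal cost. An $N$-step plan supplies the policy, and $M$ closed-loop steps supply the next terminal cost.

Baltussen, Lawrence, Katriniok, Mesbah, and Heemels [1] analyze this scheme for the LQR as a perturbation of a contractive Riccati map. Their main theorem [1, Thm. 2] assumes that the update maps an order interval into itself. It bounds the asymptotic distance to the optimal matrix $P^\star$ in terms of the worst perturbation on that interval. Exact convergence requires two more inequalities involving suprema over sets of matrices [1, Cor. 2]. Near $P^\star$, the rate is $\rho(F)^{2M}$, where $F$ is the optimal closed loop [1, Thm. 3].

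We show that for $N\ge2$ these hypotheses are unnecessary when $M=1$, and that some hypothesis is necessary whenever $M\ge2$.

### A. Related Work

*1) Lookahead with truncated evaluation.* Truncated evaluation goes back to modified PI [2]. With exact evaluation and an admissible initial policy, PI with lookahead converges monotonically [3]. For discounted Markov decision processes, Efroni et al. [4] show that one step of the update studied here can increase the error, and they repair it by bootstrapping from the lookahead value. Winnicki et al. [5] obtain divergence caused by linear function approximation. Our counterexamples are complete nonconvergent orbits in which every value function is represented exactly.

*2) Order-theoretic estimates.* Multiplicative comparison of value functions is familiar from relaxed dynamic programming [6]. Na and Lee [7] propagate a relative bound between successive critics to prove convergence of an LQR actor–critic method with a stabilizing initial gain and small steps. Our first proof uses a similar propagation, but compares the terminal cost with its lookahead value. Our second uses the known fact that RHC suboptimality is quadratic in the terminal cost error; see, e.g., [8].

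### B. Contributions

Throughout, the problem is stabilizable and observable, $N\ge2$, and $P_0\succeq0$.

**1. Global convergence for every such planning horizon.** For $M=1$, the iteration converges geometrically with no further hypothesis. For general $M$, a one-step fallback gives global convergence at the rate $\rho(F)^{2M}$ (Theorem 1).

**2. An explicit horizon for the unmodified iteration.** Above a plant-dependent threshold on $N$, independent of $M$ and $P_0$, the iteration converges and the closed loop is stable for arbitrary update times (Theorem 2).

**3. Sharpness.** For every pair $N,M\ge2$, the unmodified iteration can cycle and can diverge (Theorem 3).

### C. Notation

We write $\preceq$ for the Loewner order, $\rho$ for the spectral radius, and $\|\cdot\|$ for the Euclidean and spectral norms. A matrix is Schur if its spectral radius is below one.

## II. Policy Iteration over Terminal Costs

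Consider $x^+=Ax+Bu$, $x\in\mathbb R^n$, with stage cost $x^\top Qx+u^\top Ru$. As in [1], $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is observable. With $A_K=A+BK$, put

$$T_K(P)=Q+K^\top RK+A_K^\top PA_K,\qquad G(P)=-(R+B^\top PB)^{-1}B^\top PA .$$

The Riccati map is $\mathcal R(P)=T_{G(P)}(P)$, and the RHC gain is $K_N(P)=G(\mathcal R^{N-1}(P))$. The iteration of [1] is

$$W_k=\mathcal R^{N-1}(P_k),\qquad K_k=G(W_k),\qquad P_{k+1}=T_{K_k}^M(P_k).\tag{1}$$

> **Problem Statement:** For which horizons does (1) converge to $P^\star$ from every $P_0\succeq0$? Where it can fail, how can convergence be restored?

## III. The Riccati Map

### A. Basic Properties and Error Coordinates

We use the following standard facts [9].

- $\mathcal R$ is monotone and concave, $\mathcal R(P)\preceq T_K(P)$, and $\mathcal R(cP)\preceq c\mathcal R(P)$ for $c\ge1$.
- $\mathcal R^j(P)\to P^\star$ for every $P\succeq0$. With $K^\star=G(P^\star)$, the matrix $F=A+BK^\star$ is Schur.
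- The matrices $S_j=\mathcal R^j(0)$ increase, and $S_\nu\succ0$ for some $\nu\le n$.

If $(A,B)$ is controllable, let $x^\top\bar Px$ be the least cost of steering $x$ to zero in $n$ steps. Then

$$\mathcal R^j(P)\preceq\bar P\qquad(j\ge n,\ P\succeq0).\tag{2}$$

**Lemma 1 (Error coordinates).** *Let $P\succeq0$, $X=P-P^\star$, $L=K-K^\star$, and $\tilde R=R+B^\top P^\star B$. Put $\Gamma=\sum_{j<N}F^jB\tilde R^{-1}(F^jB)^\top$. Then*

$$T_K(P)-P^\star=L^\top\tilde RL+A_K^\top XA_K,\tag{3}$$

$$K_N(P)-K^\star=-\tilde R^{-1}(F^{N-1}B)^\top(I+X\Gamma)^{-1}XF^N.\tag{4}$$

*The errors $X_k$ follow (1) for the system $x^+=Fx+Bv$ with stage cost $v^\top\tilde Rv$. Every pair $(F,B)$ with $F$ Schur arises in this way, with $\tilde R=I$, from a problem with $Q\succ0$.*

*Proof.* For $u=K^\star x+v$, completing the square gives

$$x^\top Qx+u^\top Ru+(x^+)^\top P^\star x^+=x^\top P^\star x+v^\top\tilde Rv .$$

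This proves (3) and, by telescoping, the equivalence of the two planning problems. Their common Hessian is positive definite, so $I+X\Gamma$ is invertible by Sylvester's determinant identity. Stationarity gives $v_t=-\tilde R^{-1}(F^{N-1-t}B)^\top Xx_N$ and $(I+\Gamma X)x_N=F^Nx_0$, which yields (4).

For the last claim, let $Z-F^\top ZF=I$ and set

$$P^\star=\tau Z,\quad R=I-B^\top P^\star B,\quad K^\star=-R^{-1}B^\top P^\star F,$$

$$A=F-BK^\star,\quad Q=\tau I-K^{\star\top}RK^\star .$$

For small $\tau>0$, both $Q$ and $R$ are positive definite. Substitution gives $G(P^\star)=K^\star$ and $\mathcal R(P^\star)=P^\star$. ∎

### B. Reduction to the Reachable Part

Let the columns of $E$ be an orthonormal basis of the reachable subspace. Trajectories starting in this subspace remain there. Hence restriction, $P\mapsto E^\top PE$ and $K\mapsto KE$, commutes with $T_K$, $G$, and $\mathcal R$. The restricted problem is controllable and observable.

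**Lemma 2 (Reduction and rate).** *Run (1) with evaluation lengths $M_k\in\{1,\dots,M\}$, and suppose that $E^\top X_kE\to0$. Then $P_k\to P^\star$ geometrically. If $M_k=M$ for all large $k$, then*

$$\limsup_{k\to\infty}\|P_k-P^\star\|^{1/k}\le\rho(F)^{2M}.\tag{5}$$

*Proof.* Put $Z_k=E^\top X_k$, so that $Z_kE\to0$. Write $\Gamma=E\Gamma_cE^\top$ and $FE=EF_c$. Since

$$E^\top(I+X_k\Gamma)^{-1}=(I+Z_kE\Gamma_c)^{-1}E^\top,$$

(4) gives $L_k=O(\|Z_k\|)$ and $L_kE\to0$. For $j\le M$, it follows that

$$A_{K_k}^jE=E(F_c^j+o(1)),\qquad A_{K_k}^j=F^j+\sum_{i<j}A_{K_k}^iBL_kF^{j-1-i}=F^j+E\,O(\|Z_k\|).$$

Applying (3) $M_k$ times therefore yields

$$Z_{k+1}=(F_c^{M_k})^\top Z_kF^{M_k}+o(\|Z_k\|).$$

The map $Z\mapsto F_c^\top ZF$ is a contraction in some norm. Thus $Z_k\to0$, and so $L_k\to0$. Now (3) gives $X_{k+1}=(F^{M_k})^\top X_kF^{M_k}+o(\|X_k\|)$. Both claims follow on choosing norms in which $X\mapsto F^\top XF$ has norm arbitrarily close to $\rho(F)^2$. ∎

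## IV. Global Convergence of Truncated Policy Iteration

### A. One-Step Evaluation and a Safeguard

Let $\tilde P_k=T_{K_k}^M(P_k)$, with $K_k$ as in (1), and consider

$$P_{k+1}=\begin{cases}\tilde P_k,&\text{if }\tilde P_k\preceq\left(1+\frac1{k+1}\right)\mathcal R^{N-1}(\tilde P_k),\\[2pt] T_{K_k}(P_k),&\text{otherwise.}\end{cases}\tag{6}$$

The matrix $\mathcal R^{N-1}(\tilde P_k)$ is the one the planner needs next if the candidate is accepted. For $M=1$, the two branches agree and (6) is (1).

**Theorem 1 (Global convergence).** *Let $N\ge2$, $M\ge1$, and $P_0\succeq0$. The test in (6) fails only finitely often, and the iterates satisfy (5). In particular, for $M=1$ the unmodified iteration (1) converges geometrically from every $P_0\succeq0$.*

*Proof.* We first work on the reachable part, to which an accepted inequality in (6) restricts. Either branch gives $P_k\succeq S_k$, so $W_k\succeq S_\nu\succ0$ for $k\ge\nu$. For these $k$, define

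$$\theta_k=\min\{\theta\ge1:P_k\preceq\theta W_k\}.$$

After a one-step update, $P_{k+1}\succeq\mathcal R(P_k)$. Hence

$$W_{k+1}\succeq\mathcal R^N(P_k)=\mathcal R(W_k)=T_{K_k}(W_k).$$

Suppose the $j$ updates starting at index $k$ are all one-step updates, and let $\mathcal U=T_{K_{k+j-1}}\circ\cdots\circ T_{K_k}$. This map is affine and monotone. It satisfies $\mathcal U(P_k)=P_{k+j}$, $\mathcal U(W_k)\preceq W_{k+j}$, and $\mathcal U(0)\succeq S_j$. Therefore

$$P_{k+j}\preceq\mathcal U(\theta_kW_k)\preceq\theta_kW_{k+j}-(\theta_k-1)S_j.\tag{7}$$

So a one-step update does not increase $\theta_k$, while an accepted update gives $\theta_{k+1}\le1+1/(k+1)$. In particular, $\theta_k\le\bar\theta:=\max\{\theta_\nu,2\}$.

Iterate the inequality $P_k\preceq\bar\theta\mathcal R^{N-1}(P_k)$. Since $N\ge2$, (2) gives

$$P_k\preceq\bar\theta^{\,n}\mathcal R^{n(N-1)}(P_k)\preceq\bar\theta^{\,n}\bar P .$$

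Thus $W_k\preceq cS_\nu$ for a constant $c\ge1$. A window of $\nu$ updates either contains an accepted update or is covered by (7). Hence

$$\theta_{k+\nu}-1\le\max\left\{\frac1{k+1},\ \left(1-\frac1c\right)(\theta_k-1)\right\},$$

and $\theta_k\to1$.

Every limit point $P$ of the bounded sequence $P_k$ therefore satisfies $P\preceq\mathcal R^{N-1}(P)$. Iterating gives $P\preceq P^\star$, while $P_k\succeq S_k$ gives $P\succeq P^\star$. The reachable part thus converges.

By Lemma 2, the full sequence converges geometrically. Then $\tilde P_k-\mathcal R^{N-1}(\tilde P_k)$ is geometrically small, and $\mathcal R^{N-1}(\tilde P_k)\to P^\star\succ0$. The test passes for all large $k$, and Lemma 2 gives (5). ∎

### B. Long Planning Horizons

Theorem 1 does not assert that the early gains are stabilizing. A longer plan provides this and makes the safeguard unnecessary.

**Theorem 2 (Explicit horizon).** *Let $n,\nu,S_\nu,\bar P$ refer to the reachable part. Choose $\Lambda>1$ with $\bar P\preceq\Lambda S_\nu$, and suppose that*

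$$N\ge n+1+\nu p,\qquad p=\left\lceil\tfrac\Lambda2\ln(2\nu\Lambda^3)\right\rceil .$$

*Then, for every $M\ge1$ and $P_0\succeq0$, iteration (1) satisfies (5). Every $K_k$ is stabilizing, and the closed loop is exponentially stable for any choice of update times.*

*Proof.* We again work on the reachable part. Let $\gamma=1-1/\Lambda$, so that $2\nu\gamma^{2p}\le\Lambda^{-3}$. Write $|X|=\|(P^\star)^{-1/2}X(P^\star)^{-1/2}\|$.

*Planning error.* If $P\succeq0$ and $r=|P-P^\star|$, then

$$-r(P^\star-S_j)\preceq\mathcal R^j(P)-P^\star\preceq r(P^\star-S_j).$$

The lower bound follows from concavity on the segment from $0$ to $P^\star$. The upper bound follows from $\mathcal R^j(P)\preceq T_{K^\star}^j((1+r)P^\star)$ and $T_{K^\star}^j(0)\succeq S_j$. Thus $\mathcal R$ does not increase the error, and $\mathcal R^\nu$ reduces it by the factor $\gamma$.

Both $\mathcal R^n(P)$ and $P^\star$ lie between $S_\nu$ and $\Lambda S_\nu$. Consequently,

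$$\delta_k:=|W_k-P^\star|\le\gamma^p\min\{|X_k|,\Lambda-1\}.\tag{8}$$

In particular, $2\nu\delta_k^2\le\gamma^2(1-\gamma)$.

*Evaluation error.* Subtracting the stationarity conditions for $K_k$ and $K^\star$ gives $\tilde RL_k=-B^\top(W_k-P^\star)A_{K_k}$. Since $B\tilde R^{-1}B^\top\preceq(P^\star)^{-1}$, (3) gives

$$T_{K_k}(P^\star)-P^\star\preceq\delta_k^2A_{K_k}^\top P^\star A_{K_k}\preceq\delta_k^2T_{K_k}(P^\star).$$

Let $\mathcal U(P)=\mathcal U(0)+\Phi^\top P\Phi$ be a composition of any $\nu$ maps $T_{K_i}$. Put $e=2\nu\max\delta_i^2$, with the maximum over the gains used. Since $(1-\delta^2)^{-\nu}\le1+2\nu\delta^2$ when $2\nu\delta^2\le1$, and $\mathcal U(0)\succeq S_\nu$, we obtain

$$\mathcal U(P^\star)\preceq(1+e)P^\star,\qquad\Phi^\top P^\star\Phi\preceq(\gamma+e)P^\star.\tag{9}$$

Here $\gamma+e\le\gamma+\gamma^2(1-\gamma)<1$.

*Convergence.* For $t=kM+j$ with $0\le j<M$, let $u_t\ge0$ be the least number with $T_{K_k}^j(P_k)\preceq(1+u_t)P^\star$. By (9),

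$$u_{t+\nu}\le\gamma u_t+e_t(1+u_t),$$

where $e_t$ is the value of $e$ for these $\nu$ steps. Hence $u=\limsup u_t$ is finite. Since $P_k\succeq S_k$, we have $\limsup|X_k|\le u$. Using (8),

$$u\le\gamma u+\Lambda^{-3}(1+u)\min\{u,\Lambda-1\}^2\le\gamma u+\Lambda^{-2}(\Lambda-1)u=(1-\Lambda^{-2})u .$$

So $u=0$, and Lemma 2 gives (5).

Finally, (9) shows that all products of $\nu$ closed-loop matrices contract uniformly on the reachable part. The full closed loop is block triangular, with bounded gains and a fixed Schur unreachable block. This proves both stability claims. ∎

## V. Cycling and Divergence

**Theorem 3 (Failure of global convergence).** *Let $N\ge2$ and $M\ge2$.*

*(a) There is a controllable single-input plant of order $N+M$, with $Q\succ0$, on which (1) has an orbit $P_0,P_1\succeq P^\star$ of least period two. The gain $K_0$ is not stabilizing.*

*(b) There are a stabilizable single-input plant of order $N+M+2$, with $Q\succ0$, and a matrix $P_0\succ0$ such that $\|P_k\|\ge c\,\sigma^k$ for some $c>0$ and $\sigma>1$.*

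In the cycle, a large gain amplifies the terminal cost in one direction. The next planner avoids that cost with its last planned input, which is never applied. We write the conditions for such a cycle in variables scaled by a small parameter $\varepsilon$, solve them at $\varepsilon=0$, and apply the implicit function theorem.

### A. Equations for a Periodic Orbit

Let $n=N+M$. In this section, vector coordinates are indexed by $0,\dots,n-1$, and $x(t)$ is the state at time $t$. Let $U$ be the shift, with $Ue_i=e_{i+1}$ and $Ue_{n-1}=0$. Write

$$N=2M\ell+s,\quad0\le s<2M,\qquad\Sigma=\{s,s+2M,\dots,N\}.$$

Put $\iota=1$ if $s=0$, and $\iota=0$ otherwise. Define

$$\eta=\varepsilon^{M-2+\iota},\qquad\phi=\varepsilon\eta,\qquad D=\operatorname{diag}(d_i),\qquad d_i=\begin{cases}1/\varepsilon,&i\in\Sigma,\\ \eta,&i>N,\\ 1,&\text{otherwise.}\end{cases}$$

The limit $\eta_0$ of $\eta$ as $\varepsilon\to0$ is $1$ if $M=2$ and $s\ne0$, and is $0$ otherwise.

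By Lemma 1, it suffices to find a positive semidefinite two-cycle $X_0,X_1$ for

$$x^+=Ux+e_0y,\qquad\text{stage cost }(y-\phi a^\top x)^2 .$$

This is the error problem with $B=e_0$ and $F=U+\phi e_0a^\top$. It is controllable, and $F$ is Schur for bounded $a$ and small $\varepsilon$. Policies have the form $y=f^\top x$.

The unknowns are $a,b\in\mathbb R^n$ and a symmetric matrix $Y$, with $X_0=DYD$. The vector $b$ parameterizes the second policy. We take $Y$ near a matrix $\bar Y$, constructed in Section V-B, with the following property:

**(P)** $\bar Y\succeq0$, $\bar Y$ is positive definite on vectors supported on $\Sigma$, and $\bar Ye_{n-1}$ is a multiple of $e_{n-1}$.

A quantity is *regular* if it extends smoothly in $(Y,a,b,\varepsilon)$ to $Y=\bar Y$, $\varepsilon=0$. A form is regular in given variables if its coefficients are regular.

**Step 1: The gain at $X_0$.** A plan starting at $x$ ends at

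$$z=(y_{N-1},\dots,y_0,x_0,\dots,x_{M-1}).$$

Its cost is a regular quadratic form in $\zeta=Dz$ and $q=\phi x$, treated as independent variables. We minimize over $\zeta_0,\dots,\zeta_{N-1}$. At $\varepsilon=0$, the corresponding block of the form is

$$\mathcal H=Y_{<N,<N}+\operatorname{diag}(1_{i\notin\Sigma})_{i<N},$$

which is positive definite by (P). The optimal first input $y_0=\zeta_{N-1}$ is therefore $\sum_{j<M}\kappa_j\zeta_{N+j}+g^\top q$, with $\kappa$ and $g$ regular. At $\varepsilon=0$,

$$\kappa_j=-e_{N-1}^\top\mathcal H^{-1}Y_{<N,N+j}.\tag{10}$$

Define $f_0=e_0/\varepsilon+\phi g$. This is the RHC policy at $X_0$ if $\kappa=(1,0,\dots,0)$. Let $X_1$ be the $M$-step evaluation of $f_0$ with terminal matrix $X_0$.

**Step 2: The rollout of $f_0$.** Run $f_0$ from $z=z(0)$ to $z'=z(M)$, and put $\omega=(Dz')_0$. Then $z'_0=\varepsilon^\iota\omega$ and $z'_{M+i}=z_i$. Solving the feedback law backward gives

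$$z'_i=\varepsilon z'_{i-1}-\varepsilon\phi\,g^\top z(M-i),\qquad1\le i\le M.$$

Given $\omega,z_1,\dots,z_{n-1}$, this is a linear system for $z'_1,\dots,z'_M$ with matrix $I+O(\varepsilon)$. Thus

$$z'_i=\varepsilon^{i+\iota}\omega+\varepsilon r_i,\qquad1\le i\le M,\tag{11}$$

where $r_i$ is a regular linear form in $\phi\omega,\phi z_1,\dots,\phi z_{n-1}$. In particular, $\omega$ can replace $z_0=z'_M$ as a coordinate. Since $\varepsilon^{M+\iota}=\varepsilon\phi$, the recursion also gives

$$\omega=\frac{z_0}{\varepsilon\phi}+\sum_{t<M}\varepsilon^tg^\top z(t).\tag{12}$$

**Step 3: The gain at $X_1$.** Now plan from $x$ to $z$ with terminal matrix $X_1$. As decision variables take $\omega$ and $\zeta_1,\dots,\zeta_{N-1}$, where $\zeta_i=z_i/\varepsilon$ if $M+i\in\Sigma$, and $\zeta_i=z_i$ otherwise. By (11), the planning cost, the rollout cost, and $Dz'$ are regular in these variables and $q=\phi x$.

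Set $\varepsilon=0$ and $Y=\bar Y$. For $q=0$, the stage costs sum to

$$(1-\iota)\omega^2+\sum_{M+i\notin\Sigma}\zeta_i^2 .$$

If this vanishes, then $Dz'$ is supported on $\Sigma$ and has the remaining decision variables among its entries. By (P), the Hessian is positive definite.

For general $q$, the first input $y_0=\zeta_{N-1}$ enters the cost only through

$$(y_0-a^\top q)^2+\eta_0\bar Y_{n-1,n-1}y_0^2 .$$

This uses the last part of (P), together with $N-1\ge1$ and $n-1\notin\Sigma$. Hence the RHC policy at $X_1$ is $\phi H$, with $H$ regular and

$$H=\frac{a}{1+\eta_0\bar Y_{n-1,n-1}}\qquad\text{at }Y=\bar Y,\ \varepsilon=0.\tag{13}$$

**Step 4: The period map.** With $g_n:=0$, define $f_1=\phi h$ by

$$h_{M-1+i}=\varepsilon(d_ib_i-g_{M+i})\quad(0\le i\le N),\qquad h_{j-1}=b_{N+j}\quad(1\le j<M).$$

The vector $h$ is regular, and at $\varepsilon=0$ it depends only on $b$. Run $f_1$ for $M$ steps from $x=D^{-1}\xi$ to $z$, and then $f_0$ for $M$ steps to $z'$.

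The matrix $\eta D^{-1}$ is regular; let $J$ be its value at $\varepsilon=0$. Induction on time shows that $z_j=\varepsilon v_j$ for $j<M$, with $v_j$ regular in $\xi$. At $\varepsilon=0$,

$$v_j=h^\top U^{M-1-j}J\xi.\tag{14}$$

Also $z_{M+i}=x_i$ for $i<N$, so $z$ is regular in $\xi$. Since $x(M-1)=(z_1,\dots,z_{M-1},x_0,\dots,x_N)$,

$$\frac{z_0}{\varepsilon\phi}=\sum_{i\le N}b_i\xi_i+\sum_{j=1}^{M-1}b_{N+j}v_j-\sum_{i<N}g_{M+i}x_i .$$

In (12), $\varepsilon^tz(t)=(e_0e_0^\top+O(\varepsilon))^tz$ is regular. At $\varepsilon=0$, the terms with $t\ge1$ vanish, and the term with $t=0$ cancels the last sum above. Thus $\omega$ is regular, with limit

$$\psi^\top\xi:=\sum_{i\le N}b_i\xi_i+\sum_{j=1}^{M-1}b_{N+j}v_j.\tag{15}$$

Write $Dz'=\Psi\xi$, and let $\xi^\top C\xi\ge0$ be the cost of these $2M$ steps. By (11), $\Psi$ and $C$ are regular. At $\varepsilon=0$, we have $C=(1-\iota)\psi\psi^\top$ and

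$$(\Psi\xi)_i=\begin{cases}\psi^\top\xi,&i=0\text{ or }i=s=1,\\ v_{s-M},&i=s>M,\\ \xi_{i-2M},&2M\le i\le N,\\ \eta_0\xi_{i-2M},&i\ge2M,\ i>N,\\ 0,&\text{otherwise.}\end{cases}\tag{16}$$

For small $\varepsilon>0$, the iteration therefore exchanges $X_0$ and $X_1$ if

$$Y=C+\Psi^\top Y\Psi,\qquad\kappa=(1,0,\dots,0),\qquad H=h.\tag{17}$$

At $\varepsilon=0$, the first two equations involve only $(Y,b)$.

### B. Proof of Theorem 3(a)

**A solution at $\varepsilon=0$.** Take $b=\beta e_{N-1}+\alpha e_N$. Then $\psi=b$ and $v_j=\alpha\xi_{N+j}$ for $1\le j<M$. With $e_{-1}=0$, put

$$\pi_j=\beta e_{N-1-2Mj}+\alpha e_{N-2Mj},\qquad0\le j\le\ell.$$

By (16), $\Psi^\top$ maps $\psi=\pi_0\mapsto\pi_1\mapsto\dots\mapsto\pi_\ell$. The chain continues as follows.

- If $s=0$, then $\pi_\ell\mapsto\alpha\pi_0$.
- If $s=1$, then $\pi_\ell\mapsto(\alpha+\beta)\pi_0$.
- If $2\le s\le M$, then $\pi_\ell\mapsto0$.
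- If $s>M\ge3$, then $\pi_\ell\mapsto\alpha^2e_{N+s-M}\mapsto0$.
- If $s=3$ and $M=2$, then $\pi_\ell\mapsto\alpha^2e_{N+1}\mapsto\alpha^2e_{N-3}\mapsto\dots\mapsto\alpha^2e_0\mapsto\alpha^2\pi_0$.

Hence the first equation in (17) is solved by

$$\bar Y=m\Big(\sum_{j=0}^{\ell}\pi_j\pi_j^\top+\alpha^4\Delta\Big),\tag{18}$$

with the following values.

| Case | $\alpha$ | $\beta$ | $1/m$ | $\Delta$ |
|---|---|---|---|---|
| $s=0$ | $1$ | $-1/3$ | $2/9$ | $0$ |
| $s=1$ | $2$ | $-3/2$ | $1-(\alpha+\beta)^2$ | $0$ |
| $2\le s\le M$ | $5/2$ | $-2$ | $1$ | $0$ |
| $s>M\ge3$ | $5/2$ | $-2$ | $1$ | $e_{N+s-M}e_{N+s-M}^\top$ |
| $s=3,\ M=2$ | $\sqrt{0.9}$ | $(\sqrt{0.14}-\sqrt{0.9})/2$ | $1-\alpha^4$ | $\sum_{j=0}^{\ell+1}e_{4j}e_{4j}^\top$ |

Property (P) holds in each case. By (10), $\kappa_j=0$ for $j\ge1$, and

$$\kappa_0-1=-\frac{m}{1+m\beta^2}\left(\beta^2+\alpha\beta+\frac1m\right).\tag{19}$$

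In every row, $\beta$ is a simple zero of the bracket. For $s=1$, where $m$ depends on $\beta$, the bracket equals $-2\beta-3$. So the second equation holds. By (13), the third holds for $a=(1+\eta_0\bar Y_{n-1,n-1})\alpha e_{n-1}$.

**The first equation is a submersion in $(Y,b)$.** Suppose $s\ne0$. By (16), some power of $\Psi^\top$ sends each $e_i$ to a multiple of $\pi_0$. The chain from $\pi_0$ either ends or returns with the factor $1/2$ or $0.9$. Thus $\Psi$ is Schur, and the derivative in $Y$ is invertible.

Suppose $s=0$, and let a symmetric $\Xi$ be orthogonal to the range of the derivative. Varying $Y$ gives $\Xi=\Psi\Xi\Psi^\top$. High powers of $\Psi$ map into the vectors supported on $\Sigma$, where $\Psi$ is a cyclic permutation. So $\Xi$ is supported on $\Sigma\times\Sigma$ and commutes with that permutation.

Varying $b_i$, $i\in\Sigma$, changes $\Psi$ in the direction $e_0e_i^\top$. This gives

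$$0=e_i^\top\Xi\Psi^\top\bar Ye_0=m\,\Xi_{iN}.$$

One column of the circulant $\Xi$ vanishes, so $\Xi=0$.

**The map $\kappa$ is a submersion on the solution set of the first equation.** Keep $\alpha$ fixed, and let

$$b=\beta e_{N-1}+\alpha e_N+\sum_{j=1}^{M-1}c_je_{N+j}.$$

By (14), $v_j=\alpha\xi_{N+j}+\sum_{i\ge M-j}c_i(J\xi)_{i+j-M}$. This does not involve $\xi_{N-1}$: for $M=2$ the last index is $0$, and for $M\ge3$ the matrix $J$ vanishes on all indices $\le N$. Hence (15) gives $\psi_{N-1}=\beta$ and $\psi_{N+j}=\alpha c_j+O(\|c\|^2)$.

The first equation has a smooth family of solutions $Y(\beta,c)$ through $\bar Y$. For $s\ne0$, take the unique solution. For $s=0$, keep $m$ fixed and replace $\pi_0$ by $\psi$ in (18). This works because $\eta_0=0$, so that $\psi-\pi_0$ is supported above $N$ and is annihilated by $\Psi^\top$.

At $c=0$, the family is given by (18). By (19), $\partial\kappa/\partial\beta$ is a nonzero multiple of $(1,0,\dots,0)$. It remains to show that $(\partial\kappa_j/\partial c_i)_{i,j\ge1}$ is invertible. For $j\ge1$, we have $\bar Y_{<N,N+j}=0$ and $\mathcal He_{N-1}=(1+m\beta^2)e_{N-1}$, so (10) gives

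$$\frac{\partial\kappa_j}{\partial c_i}=-\frac1{1+m\beta^2}\,\frac{\partial Y_{N-1,N+j}}{\partial c_i}.$$

Let $w=e_0+1_{s=1}e_1$. By (16), $\Psi e_{N-1}=\beta w$ and $\Psi e_{N+j}=\psi_{N+j}w+\chi_je_s$. Here $\chi_j$ is the coefficient of $\xi_{N+j}$ in $v_{s-M}$ if $s>M$, and is zero otherwise. The first equation then gives

$$Y_{N-1,N+j}=\beta\big[(1-\iota+w^\top Yw)\psi_{N+j}+\chi_jY_{0s}\big].$$

Its $(N-1,N-1)$ entry shows that $1-\iota+w^\top\bar Yw=m$. For $s\le M$, the Jacobian of these entries in $c$ is therefore $m\alpha\beta I$.

For $s>M$, we have $\bar Y_{0s}=0$, so only row $j=s-M$ of this Jacobian changes. Its diagonal entry becomes $\alpha\beta(m+\partial Y_{0s}/\partial c_{s-M})$. For $c\ge0$, the only negative coefficient of $\psi$ or $\Psi$ is $\beta$, which multiplies $\xi_{N-1}$. By (16), the orbits of $e_0$ and $e_s$ under $\Psi$ vanish on all indices congruent to $N-1$ modulo $2M$. Hence, for small $c\ge0$,

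$$Y_{0s}=\sum_{t\ge0}(\psi^\top\Psi^te_0)(\psi^\top\Psi^te_s)\ge0 .$$

Thus $\partial Y_{0s}/\partial c_{s-M}\ge0$, and the Jacobian is again invertible.

**Continuation to $\varepsilon>0$.** At our solution, the first two equations of (17) form a submersion in $(Y,b)$ and do not involve $a$. By (13), the third has an invertible derivative in $a$. The implicit function theorem gives solutions of (17) for all small $\varepsilon>0$, converging to the one above.

We check that $Y\succeq0$. For $s\ne0$, this holds because $\Psi$ remains Schur and $C\succeq0$.

For $s=0$, the limit of $\Psi$ preserves $\ker\bar Y$. On this kernel $\psi^\top\xi=0$, so the limit acts there as a nilpotent shift. By compactness, for small $\varepsilon$,

$$\xi^\top Y\xi\le0\quad\Longrightarrow\quad\|\Psi^n\xi\|\le\tfrac12\|\xi\|.$$

The form $Y$ does not increase along orbits of $\Psi$. If $\xi^\top Y\xi<0$, the vectors $\Psi^{nt}\xi$ would tend to zero while their values stayed at most $\xi^\top Y\xi$. This is impossible, so $Y\succeq0$.

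Thus $X_0,X_1\succeq0$. The least period is two because $f_0\ne f_1$. The closed loop $U+e_0f_0^\top$ has trace $1/\varepsilon+\phi g_0>n$, so it is not Schur. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 3(b)

Take the plant from part (a). The characteristic equation of $F$ is $\lambda^n=\phi\sum_ia_i\lambda^{n-1-i}$, and $a_{n-1}$ has a nonzero limit. Rescaling $\lambda$ by $\phi^{1/n}$ shows that the roots are distinct for small $\varepsilon$. Since $X_0\ne0$, there is an eigenpair $Fu=\lambda_0u$ with $X_0u\ne0$.

Append an uncontrolled state $\tilde x^+=\Omega\tilde x$, with $\Omega$ Schur and stage cost $\|\tilde x\|^2$. Start from an error matrix

$$\begin{bmatrix}X_0&V\\V^\top&*\end{bmatrix}.$$

Its upper left block $X$ follows the two-cycle. By (4), the gain on $\tilde x$ is $-(F^{N-1}B)^\top(I+X\Gamma)^{-1}V\Omega^N$, and the closed loop is block triangular. By (3), each iteration therefore acts linearly on $V$. Two iterations give

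$$V\mapsto\sum_{j\ge1}\Theta_jV\Omega^j ,$$

where the sum is finite and the $n\times n$ matrices $\Theta_j$ do not depend on $\Omega$. Put $\Theta(\lambda)=\sum_{j\ge1}\lambda^j\Theta_j$.

First take $\Omega=F$ and the error cost $(x+\tilde x)^\top X_0(x+\tilde x)$. The sum $x+\tilde x$ obeys the original error dynamics, so this cost has period two. Hence $\sum_j\Theta_jX_0F^j=X_0$, which gives $\Theta(\lambda_0)X_0u=X_0u$.

Fix $r\in(|\lambda_0|,1)$. We claim that $\rho(\Theta(\lambda))>1$ for some $|\lambda|=r$. The argument is an elementary case of the subharmonicity of the spectral radius [10]. If the claim failed, the maximum principle for the polynomials $\operatorname{tr}\big[(\Theta(\lambda)/\lambda)^k\big]$ would give

$$\big|\operatorname{tr}\Theta(\lambda_0)^k\big|\le n(|\lambda_0|/r)^k\qquad(k\ge1).$$

The series $\sum_kt^k\operatorname{tr}\Theta(\lambda_0)^k$ would then converge in a disc of radius greater than one. But the eigenvalue $1$ gives it a pole at $t=1$. This proves the claim.

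Choose $\Theta(\lambda)u'=\mu u'$ with $|\lambda|=r$, $|\mu|>1$, and $u'\ne0$. Set

$$\Omega=\begin{bmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\-\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{bmatrix},\qquad V_0=[\operatorname{Re}u'\ \ \operatorname{Im}u'],$$

and take the lower right block large enough that $P_0\succ0$. Since $\Omega(1,\mathrm i)^\top=\lambda(1,\mathrm i)^\top$, we obtain $V_{2k}(1,\mathrm i)^\top=\mu^ku'$. The block $V_{2k+2}$ is a fixed linear image of $V_{2k+1}$, so the odd iterates grow as well. The statement follows with $\sigma=|\mu|^{1/2}$. ∎

Theorems 1 and 3 together give the classification.

**Corollary 1.** *Fix $N\ge2$. Iteration (1) converges to $P^\star$ for every problem satisfying the assumptions of Section II and every $P_0\succeq0$ if and only if $M=1$.*

*Remark 1.* Theorem 3(b) shows that the invariance hypothesis of [1, Thm. 2] cannot simply be deleted for any $N,M\ge2$. We do not decide whether that hypothesis alone forces exact convergence, and we do not claim that the two-cycle is attracting.

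## VI. Example

We illustrate the cycle for $N=M=2$ at the limiting parameter values, keeping leading terms only. The terminal error cost is

$$x^\top X_0x\approx\left(\frac{5x_2}{2\varepsilon}-2x_1\right)^2,$$

and the two policies are

$$f_0^\top x\approx\frac{x_0}\varepsilon+\frac\varepsilon2x_3,\qquad f_1^\top x\approx\frac{5\varepsilon}2(x_3-\varepsilon x_2).$$

Two steps of $f_1$ followed by two steps of $f_0$ give

$$y_1\approx\frac{5\varepsilon}2(x_2-\varepsilon x_1),\qquad y_2\approx\frac52x_2-2\varepsilon x_1,\qquad y_3\approx\frac{5x_2}{2\varepsilon}-2x_1 .$$

The last stage cost $y_3^2$ reproduces $X_0$. It arises from the second consecutive use of the large gain, which one-step evaluation never makes.

## VII. Conclusions

For stabilizable, observable LQR problems and $N\ge2$, one-step evaluation is the only fixed evaluation length for which terminal cost PI always converges. Longer rollouts improve the local rate but admit cycles and exponential divergence. A one-step fallback or an explicit planning horizon retains the faster rate and restores global convergence. These results concern exact rollouts without constraints; noisy evaluation and constrained predictive control remain to be studied.
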